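# Active Context Sampling for Linear Bandits from Few Unlabeled Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active context sampling, a learner chooses both the contexts and the actions whose rewards it observes, and its policy is then evaluated on a population $p$. Brunskill, Karmarkar and Li (2026) showed that in a $d$-dimensional linear model the simple regret is controlled by an instance-dependent quantity $\mathcal C_{\mathcal B}\le d$. Their guarantee requires that $p$ be known, or estimated from about $|\mathcal X|d^2$ unlabeled contexts. We determine how many unlabeled contexts are needed. With $M$ of them, $A$ actions, $\Lambda=\min\{\ln A,d\}$ and $T\gtrsim d\Lambda$ rewards, the minimax regret over instances with $\mathcal C_{\mathcal B}\le C$ is, up to a universal constant,
$$\sqrt{\frac{\min\{C(\Lambda+d/(M+1)),\ d\Lambda\}}{T}}.$$
Thus $d/\Lambda$ contexts are as good as knowing $p$, however large the context set is. The rate is attained in polynomial time, with one batch of queries, by a proportionally fair design. We also find the sharp, and polynomially larger, numbers of contexts needed to compete with the best fixed design and to optimize the design objective of Brunskill et al.

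## 1 INTRODUCTION

An experimenter who can choose whom to recruit need not recruit a representative sample. A trial can enroll the patients whose outcomes say the most about everyone else, and a platform can survey its most informative users. Which subjects are informative, however, depends on the population that the final policy must serve.

Contextual bandits make this precise. There is a finite context set $\mathcal X$, an action set $\mathcal A$ and a context distribution $p$. After observing $T$ rewards, the learner outputs a policy $\hat\pi$, whose *simple regret* is
$$R(\hat\pi)=\mathbb E_{x\sim p}\big[\max_a \mathbb E\,r(x,a)-\mathbb E\,r(x,\hat\pi(x))\big].$$
A passive learner receives its contexts from $p$, so it never needs to know $p$. An active learner picks its contexts, so its queries reveal nothing about $p$.

For linear rewards, Brunskill et al. (2026) showed that active sampling replaces $d$ in the usual regret bound by a quantity $\mathcal C_{\mathcal B}$ that can be $O(1)$. When $p$ is unknown, they estimate it in total variation from historical contexts. Their guarantee then needs more records than there are contexts, which is out of reach when a context is a detailed patient profile. This leads to our question:

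> *How much must a learner know about the population to get the full benefit of choosing its contexts?*

One might expect this to be a problem of covariance estimation. But the design objective takes a maximum over actions inside the expectation over contexts, so it is not a function of a second-moment matrix. The answer also turns out to be below $d$, and it *decreases* with the number of actions.

**Our contributions.** Let $M$ be the number of unlabeled contexts, $N=M+1$, $A=|\mathcal A|\ge2$ and $\Lambda=\min\{\ln A,d\}$.

- We give a polynomial-time, one-batch algorithm with expected regret $O(\sqrt{\mathcal C_{\mathcal B}(\Lambda+d/N)/T})$ for every $p$ (Theorem 4.2). The bound does not depend on $|\mathcal X|$ and hides no logarithms.
- We prove a matching lower bound against all adaptive algorithms, for every $d$, $A$, $M$ and bound on $\mathcal C_{\mathcal B}$ (Theorem 5.2).
- We answer the same question for two more demanding goals (Theorems 5.3 and 3.2). The three goals have different prices:

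| Goal, up to a constant factor | Value of $N$ required |
|---|---|
| Regret $\sqrt{\Lambda\,\mathcal C_{\mathcal B}/T}$, the known-$p$ guarantee | $d/\Lambda$ |
| Regret $\mathcal G_{\mathcal B}/\sqrt T$ of the best fixed design | $d^{3/2}/\mathcal G_{\mathcal B}$ |
| Design objective $\mathcal C_{\mathcal B}/T$ | $d^2/\mathcal C_{\mathcal B}$ |

Here $\mathcal G_{\mathcal B}$ is a Gaussian width, defined in Section 5. Each number is sufficient on every instance. Each is necessary in the worst case when active sampling has something to offer, that is, when $\mathcal C_{\mathcal B}\ll d$ or, for the second row, $\mathcal G_{\mathcal B}\ll\sqrt d$.

## 2 RELATED WORK

We work with a stochastic contextual linear bandit (SCLB) $\mathcal B=(\mathcal X,\mathcal A,\phi,p,\nu,\theta^\star)$. The features $\phi(x,a)\in\mathbb R^d$ are nonzero and span $\mathbb R^d$. Querying $(x,a)$ returns $\phi(x,a)^\top\theta^\star$ plus independent, centered, 1-subgaussian noise from $\nu$. The learner knows $(\mathcal X,\mathcal A,\phi)$. Its only information about $p$ is a *history* $H=(x_1,\dots,x_M)$ of i.i.d. contexts without rewards. It may query any $T$ pairs, whether or not their contexts occur in $H$.

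For a distribution $w$ on $\mathcal X\times\mathcal A$, let $\Sigma_w=\mathbb E_{(x,a)\sim w}\,\phi(x,a)\phi(x,a)^\top$. Define
$$\ell_x(\Sigma)=\max_a\|\phi(x,a)\|^2_{\Sigma^{-1}},\qquad \mathcal C_{\mathcal B}=\inf_{w:\ \Sigma_w\succ0}\ \mathbb E_{x\sim p}\,\ell_x(\Sigma_w).$$

Brunskill et al. (2026) introduced this quantity, with a ridge term that we treat in Section 4. For known $p$ and $T\ge\tilde O(d^2)$, they obtain regret $\tilde O(\sqrt{\beta\,\mathcal C_{\mathcal B}/T})$, where $\beta\gtrsim\Lambda$ is roughly $\min\{\ln(|\mathcal X|A),d\}$. For unknown $p$, they use $\tilde\Theta(|\mathcal X|d^2/\epsilon^2)$ contexts and replace $\mathcal C_{\mathcal B}$ by $\mathcal C_{\mathcal B}+\epsilon$. On their main example they reduce this number to $\tilde O(d^2)$.

Without shared parameters, Hu et al. (2024) and Shahverdikondori et al. (2026) study how to divide a budget among subpopulations. The latter also handle unknown $p$ for large horizons, by sampling passively until every context has appeared logarithmically often. This takes at least about $1/\min_xp(x)$ draws. Ruan et al. (2021) and Zanette et al. (2021) learn exploration policies from sampled contexts for *passive* experiments, where the benchmark is $d$ rather than $\mathcal C_{\mathcal B}$.

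Designs aimed at a given set of targets appear in Chaudhuri et al. (2015) and Fiez et al. (2019). Katz-Samuels et al. (2020) use Gaussian width as a design criterion. Maiti et al. (2026) show that it characterizes the best fixed design in linear bandits. We ask how such designs generalize to targets that have not been seen.

Our ingredients have antecedents. Maximizing a sum of logarithmic utilities is the fairness rule of Nash (1950) and Kelly (1997), and its guarantee to subgroups is familiar from public budgeting (Fain et al., 2016). Its optimality condition is an equivalence theorem for a compound design criterion (Pukelsheim, 2006). We use leave-one-out stability (Bousquet and Elisseeff, 2002) and the device of adding the test point to the sample (Forster and Warmuth, 2002). Logarithmic loss with a log-determinant regularizer also appears in online learning of quantum states (Zimmert et al., 2022).

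## 3 APPROACH OVERVIEW

**Notation.** We write $\preceq$ for the Loewner order and $g$ for a standard Gaussian vector. For a multiset $\mathcal S$ of pairs, $\Sigma_{\mathcal S}=\sum_{(x,a)\in\mathcal S}\phi(x,a)\phi(x,a)^\top$. The constant $c>0$ and all constants in $O(\cdot)$ are universal. Unsubscripted expectations include the randomness of $H$.

The following known result lets us work with distributions in place of query lists.

**Lemma 3.1** (Allen-Zhu et al., 2021, Theorem 2.1 and (2.2), with $\varepsilon=1/6$). *If $T\ge180d$ and $\Sigma_w\succ0$, one can compute in polynomial time a multiset $\mathcal S$ of at most $T$ pairs with $\Sigma_{\mathcal S}\succeq\frac T2\Sigma_w$.*

Brunskill et al. bound the regret by $\sqrt{\beta\,\Gamma(\mathcal S)}$, where
$$\Gamma(\mathcal S)=\mathbb E_{x\sim p}\,\ell_x(\Sigma_{\mathcal S}).$$
We set $\Gamma=\infty$ if $\Sigma_{\mathcal S}$ is singular. The obvious plan is to learn a design with small $\Gamma$. Our first theorem gives the exact cost of that plan.

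**Theorem 3.2.** *Let $d\ge2$ and $T\ge180d$.*

*(a) A polynomial-time algorithm achieves $T\,\mathbb E\,\Gamma(\mathcal S)=O(\mathcal C_{\mathcal B}+d\sqrt{\mathcal C_{\mathcal B}/N})$ on every SCLB.*

*(b) Suppose $\max\{C,1/C\}\le N\le d^2/C$. Then every algorithm has $T\,\mathbb E\,\Gamma(\mathcal S)\ge c\,d\sqrt{C/N}$ on some two-action SCLB with $\mathcal C_{\mathcal B}\le C$.*

Since $2d\sqrt{\mathcal C_{\mathcal B}/N}\le\mathcal C_{\mathcal B}+d^2/N$, part (a) already improves $|\mathcal X|d^2/\epsilon^2$ to $d^2/\epsilon$. Part (b) shows that when $\mathcal C_{\mathcal B}=\Theta(1)$, any analysis through $\Gamma$ needs order $d^2$ contexts in the worst case.

To go further, we use that the regret at $x$ scales with $\sqrt{\ell_x}$. For any two design matrices $\Sigma$ and $\Omega$, Cauchy–Schwarz gives
$$\mathbb E_x\sqrt{\ell_x(\Sigma)}\ \le\ \sqrt{\mathbb E_x\frac{\ell_x(\Sigma)}{\ell_x(\Omega)}}\cdot\sqrt{\mathbb E_x\,\ell_x(\Omega)}.\tag{1}$$
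Take $\Omega$ to be the design that is optimal for $p$. Then it suffices to keep the average *ratio* $\ell_x(\Sigma)/\ell_x(\Omega)$ bounded. Although $\Omega$ is unknown, the minimizer of $\mathbb E_x\ln\ell_x(\Sigma)$ keeps this average at most one for all feasible $\Omega$ at once.

The logarithm also limits the influence of each context. Suppose that each historical context has weight $\gamma$, and that we regularize by $-\ln\det\Sigma$. We show that adding one context stretches the design matrix by $O(\gamma)$ *in total*, summed over the directions that are stretched by more than a factor of two.

The remaining directions cost a factor $\Lambda$ in squared regret, through the maximum over actions. The heavily stretched directions cost only their total stretch. We can therefore take $\gamma=\Lambda$ at no loss, and then $d/\Lambda$ contexts outweigh the regularizer.

## 4 MAIN RESULT

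Fix a distribution $q$ with $\max_x\ell_x(\Sigma_q)\le2d$. It exists by the Kiefer–Wolfowitz theorem and can be found in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). Following Brunskill et al., we restrict to the compact convex set
$$\mathcal K=\{\Sigma_w:\ w\text{ is a distribution and }w\ge q/2\}.$$
For every distribution $v$, the matrix $\Sigma_{(v+q)/2}$ lies in $\mathcal K$ and dominates $\Sigma_v/2$. Hence
$$\ell_x\le4d\ \text{ on }\mathcal K,\qquad \min_{\Omega\in\mathcal K}\mathbb E_x\,\ell_x(\Omega)\le2\,\mathcal C_{\mathcal B}.\tag2$$
Let $\Sigma_H$ be the minimizer over $\mathcal K$ of
$$F_H(\Sigma)=\Lambda\sum_{i=1}^M\ln\ell_{x_i}(\Sigma)-\ln\det\Sigma.\tag3$$

> **Algorithm 1: Fair-SCLB**
>
> **Input:** features $\phi$, history $H$, budget $T\ge180d$.
>
> 1. Find a distribution $w\ge q/2$ with $F_H(\Sigma_w)\le F_H(\Sigma_H)+1/6$.
> 2. Round $w$ to a multiset $\mathcal S$ using Lemma 3.1.
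> 3. Query the pairs in $\mathcal S$ and compute the least-squares estimate $\hat\theta$.
> 4. Return $\hat\pi(x)=\arg\max_a\phi(x,a)^\top\hat\theta$.

Line 1 maximizes $\Lambda\sum_i\ln t_i+\ln\det\Sigma_w$ subject to $\Sigma_w\succeq t_i\,\phi(x_i,a)\phi(x_i,a)^\top$ for all $i$ and $a$. This is a determinant maximization problem, solvable to the required accuracy in polynomial time (Vandenberghe et al., 1998).

For intuition, take $\phi(x,a)=\pm e_x$ and drop the constraint $w\ge q/2$. A context seen $m$ times then receives weight $(\Lambda m+1)/(\Lambda M+d)$. So (3) is a matrix version of Laplace's add-constant rule.

The analysis uses $\Sigma^x$, the minimizer obtained after appending $x$ to the history. The algorithm never computes it.

**Lemma 4.1.** *For every $H$ and $x$, the eigenvalues $\mu_k$ of $\Sigma_H^{-1/2}\Sigma^x\Sigma_H^{-1/2}$ satisfy $\sum_k(\mu_k+\mu_k^{-1}-2)\le\Lambda$. If $x\sim p$ is independent of $H$, then every fixed $\Omega\in\mathcal K$ satisfies*
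$$\mathbb E\,\frac{\ell_x(\Sigma^x)}{\ell_x(\Omega)}\le1+\frac d{\Lambda N}.$$

**Theorem 4.2.** *For every SCLB, every $M\ge0$ and every $T\ge180d$, Algorithm 1 runs in polynomial time and satisfies*
$$\mathbb E\,R(\hat\pi)\le16\sqrt{\frac{\min\{\mathcal C_{\mathcal B}(\Lambda+d/N),\ d\Lambda\}}T}.$$

*Proof sketch.* Split the estimation error along the eigenspaces with $\mu_k\le2$ and $\mu_k>2$. The first part of Lemma 4.1 then bounds the expected regret at $x$ by $8\sqrt{\Lambda\,\ell_x(\Sigma^x)/T}$. Up to a constant, this is what $x$ would have received had it been in the history. The second part of the lemma, together with (1) and (2), bounds the average over $x$. Appendix B.2 gives the full proof. $\square$

The theorem has several consequences.

- **Little or no history.** Taking $M=\lceil d/\Lambda\rceil$ gives regret $O(\sqrt{\Lambda\,\mathcal C_{\mathcal B}/T})$. For $M=0$ the algorithm uses an approximate D-optimal design, and $O(d\,\mathcal C_{\mathcal B}/\epsilon^2+d)$ rewards give expected regret $\epsilon$. So when $\beta$ is of order $d$, as in the PAC bound of Brunskill et al., their rate needs no information about $p$.
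- **Subsampling when $p$ is known.** Brunskill et al. suggest subsampling as a heuristic for shrinking their program, which has $|\mathcal X|A$ matrix inequalities. Line 1 needs only $\lceil d/\Lambda\rceil A$ of them, although it keeps all $|\mathcal X|A$ weights.
- **Subpopulations.** Fix $E\subseteq\mathcal X$ with $p(E)>0$, and let $\mathcal C_E$ be the value of $\mathcal C_{\mathcal B}$ for $p(\cdot\mid E)$. The expected regret conditional on $x\in E$ is at most $12\sqrt{\mathcal C_E(\Lambda+d/N)/(p(E)T)}$. Every group gets the guarantee it would have if its share of the budget were spent on it alone.
- **Ridge regression.** Suppose we add $(\lambda/T)I$ to every $\Sigma_w$, including in the definition of $\mathcal C_{\mathcal B}$, and use ridge regression. The theorem then holds with an extra factor $O(1+\sqrt\lambda\|\theta^\star\|)$.

The last two statements and the following corollary are also proved in Appendix B.2.

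**Corollary 4.3.** *Let $\delta\in(0,1)$, $k=\lceil\log_2(2/\delta)\rceil$ and $T\ge180dk$. There is a polynomial-time, one-batch algorithm whose regret, with probability $1-\delta$, is at most $O(k^{3/2})$ times the bound of Theorem 4.2.*

## 5 KNOWN VS UNKNOWN CONTEXT DISTRIBUTION

We now show that Theorem 4.2 cannot be improved. In the hard instances, the population lives on a hidden set of coordinate blocks. Every block has a highly informative context that can be recruited, but the learner must work out which blocks matter.

**Definition 5.1.** Given $d$, $A$, $M$ and $C>0$, set
$$b=\min\{\lfloor\log_2A\rfloor,d\},\quad n=\lfloor d/b\rfloor,\quad j=\min\{n,2N\},\quad s^2=\min\{1,C/(jb)\}.$$
Divide the first $nb$ coordinates into $n$ blocks of size $b$. Each block has two contexts, whose features are supported on that block:

- a *probe* context, with features $\{\pm1/\sqrt b\}^b$;
- a *target* context, with features $\{\pm s/\sqrt b\}^b$.

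Each leftover coordinate $k$ has one context with feature $e_k$. Features are repeated as needed to make $A$ actions. For a set $J$ of $j$ blocks, $p_J$ is uniform on the target contexts of $J$. The noise is $\mathcal N(0,1)$.

**Theorem 5.2.** *Let $T\ge d\Lambda$. Every instance in Definition 5.1 has $\mathcal C_{\mathcal B}\le C$. For every algorithm, possibly adaptive and randomized, there are $J$ and $\theta^\star$, with all mean rewards in $[-1,1]$, such that*
$$\mathbb E\,R(\hat\pi)\ge\frac1{32}\sqrt{\frac{\min\{C(\Lambda+d/N),\ d\Lambda\}}T}.$$

Theorems 4.2 and 5.2 together give the rate in the abstract whenever $T\ge\max\{180d,d\Lambda\}$.

**Competing with the best fixed design.** On a particular instance, the bound in terms of $\mathcal C_{\mathcal B}$ can be loose. A finer benchmark is
$$W_x(\Sigma)=\mathbb E_g\max_a\phi(x,a)^\top\Sigma^{-1/2}g,\qquad \mathcal G_{\mathcal B}=\inf_{w:\ \Sigma_w\succ0}\mathbb E_{x\sim p}W_x(\Sigma_w).$$
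Always $\mathcal G_{\mathcal B}\le\sqrt{2\Lambda\,\mathcal C_{\mathcal B}}$. The argument of Maiti et al. (2026, Section 2.2) applies to the policy features $\mathbb E_x\phi(x,\pi(x))$. It shows that under Gaussian noise, every fixed list of $T$ queries has expected regret at least $c\,\mathcal G_{\mathcal B}/\sqrt T$ for some $\theta^\star\in\mathbb R^d$, even if $p$ is known. This benchmark can also be reached from a short history.

**Theorem 5.3.** *Let $d\ge2$ and $T\ge180d$.*

*(a) Replace $\Lambda\ln\ell_{x_i}$ in (3) by $2W_{x_i}/\sqrt d$. Then on every SCLB, Algorithm 1 satisfies*
$$\sqrt T\,\mathbb E\,R(\hat\pi)=O\Big(\mathcal G_{\mathcal B}+\sqrt d\,\big(\mathcal G_{\mathcal B}^2/N\big)^{1/3}\Big).$$

*(b) Suppose $\max\{G^2,1/G\}\le N\le d^{3/2}/G$. Then every algorithm has $\sqrt T\,\mathbb E\,R(\hat\pi)\ge c\sqrt d\,(G^2/N)^{1/3}$ on some two-action SCLB with $\mathcal G_{\mathcal B}\le G$ and mean rewards in $[-1,1]$.*

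The program in (a) is convex. Its objective involves Gaussian integrals, and we make no claim about its running time.

## 6 DISCUSSION

Active context sampling needs very little information about the population. A history of $d/\Lambda$ contexts recovers the known-$p$ regret guarantee. In the worst case, such a history is far too short to estimate $p$, or even to optimize the objective from which that guarantee was first derived.

Our results have two main limitations. First, as in the theory of Brunskill et al., the learner knows which contexts can be recruited and may query a pair repeatedly. Lemma B.1 holds for any compact convex set of positive definite matrices, so it accommodates recruitment caps, but the benchmark and the rounding would need to be revisited.

Second, our lower bounds are worst-case over instances with a given bound on $\mathcal C_{\mathcal B}$ or $\mathcal G_{\mathcal B}$, and a particular feature map may need fewer contexts. We have not optimized constants or run experiments.

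## A ORGANIZATION OF THE APPENDIX

Appendix B.1 analyzes a family of regularized designs that contains all three of our algorithms. Appendix B.2 proves the results of Section 4. Appendix B.3 proves the other two upper bounds, and Appendix B.4 proves the lower bounds.

## B OMITTED PROOFS

### B.1 Regularized designs

For each $x$, let $f_x:\mathcal K\to(0,\infty)$ be continuous with $1/f_x$ concave. One example is $f_x=\ell_x$, because
$$1/\ell_x(\Sigma)=\min_a\ \min_{y:\ y^\top\phi(x,a)=1}y^\top\Sigma y$$
is a minimum of linear functions of $\Sigma$.

Fix $\gamma>0$ and $r\in[0,1]$. Let $\psi(t)=t^r/r$ if $r>0$, and $\psi(t)=\ln t$ if $r=0$. We generalize (3) to
$$F_H(\Sigma)=\gamma\sum_{i=1}^M\psi(f_{x_i}(\Sigma))-\ln\det\Sigma.$$
When $r>0$ we also allow $f_x\equiv0$, and read all terms involving such a context as zero.

The function $\chi(u)=\psi(1/u)$ is convex and decreasing, with $\chi'(u)=-u^{-1-r}$. So each $\psi\circ f_x$ is convex and $F_H$ is strictly convex. Its minimizer $\Sigma_H$ is therefore unique, and it does not depend on the order of $H$. Define $\Sigma^x$ as before.

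**Lemma B.1.**

*(i) If $\Omega\in\mathcal K$ and $F_H(\Omega)\le F_H(\Sigma_H)+1/6$, then $\Omega\succeq\Sigma_H/2$.*

*(ii) The eigenvalues of $D=\Sigma_H^{-1/2}\Sigma^x\Sigma_H^{-1/2}$ satisfy $\sum_k(\mu_k+\mu_k^{-1}-2)\le\gamma f_x(\Sigma^x)^r$.*

*(iii) If $x\sim p$ is independent of $H$, then for every fixed $\Omega\in\mathcal K$,*
$$\mathbb E\,\frac{f_x(\Sigma^x)^{1+r}}{f_x(\Omega)}\le\mathbb E\,f_x(\Sigma^x)^r+\frac d{\gamma N}.$$

*Proof.* Take $\Omega\in\mathcal K$ and put $\Sigma(t)=(1-t)\Sigma_H+t\Omega$. By optimality and the concavity of $1/f_x$, for $t\in[0,1]$,
$$F_H(\Sigma_H)\le F_H(\Sigma(t))\le\gamma\sum_i\chi\Big(\frac{1-t}{f_{x_i}(\Sigma_H)}+\frac t{f_{x_i}(\Omega)}\Big)-\ln\det\Sigma(t).$$
Equality holds at $t=0$, so the right side has nonnegative derivative there. That is,
$$\gamma\sum_if_{x_i}(\Sigma_H)^r\Big(\frac{f_{x_i}(\Sigma_H)}{f_{x_i}(\Omega)}-1\Big)+\operatorname{tr}(\Sigma_H^{-1}\Omega)\le d.\tag4$$

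(i) The function $F_H+\ln\det$ is convex. By optimality, its derivative at $\Sigma_H$ in the direction $\Omega-\Sigma_H$ is at least $\operatorname{tr}(\Sigma_H^{-1}\Omega)-d$. Hence
$$F_H(\Omega)-F_H(\Sigma_H)\ge\sum_k(\omega_k-1-\ln\omega_k),$$
where the $\omega_k$ are the eigenvalues of $\Sigma_H^{-1}\Omega$. Every summand is nonnegative, and a summand with $\omega_k<1/2$ exceeds $\ln2-1/2>1/6$.

(ii) Apply (4) to the history $H$ with $\Omega=\Sigma^x$, and to the history $(H,x)$ with $\Omega=\Sigma_H$. Add the two inequalities. Writing $u=f_{x_i}(\Sigma_H)$ and $v=f_{x_i}(\Sigma^x)$, context $x_i$ contributes $\gamma$ times
$$u^r\Big(\frac uv-1\Big)+v^r\Big(\frac vu-1\Big)=\frac{(u-v)(u^{1+r}-v^{1+r})}{uv}\ge0.$$
The new context contributes at least $-\gamma f_x(\Sigma^x)^r$. What remains is $\operatorname{tr}D+\operatorname{tr}D^{-1}-2d\le\gamma f_x(\Sigma^x)^r$.

(iii) Apply (4) to the history $(H,x)$, drop the nonnegative trace and take expectations. The $N$ contexts are exchangeable and $\Sigma^x$ is symmetric in them, so all $N$ summands have the same expectation. Divide by $\gamma N$. $\square$

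Lemma 4.1 is the case $f_x=\ell_x$, $r=0$, $\gamma=\Lambda$. The next lemma is how we use part (ii).

**Lemma B.2.** *Let $D\succ0$ have orthonormal eigenvectors $u_k$ and eigenvalues $\mu_k$, with $\sum_k(\mu_k+\mu_k^{-1}-2)\le\kappa$. Let $P$ be the projection onto the eigenvectors with $\mu_k\le2$, and let $Q(z)=\big(\sum_{\mu_k>2}\mu_k(u_k^\top z)^2\big)^{1/2}$. Then for all $y,z$,*
$$P\preceq2D^{-1},\qquad\sum_{\mu_k>2}\mu_k\le4\kappa,\qquad|y^\top z-y^\top Pz|\le\|y\|_{D^{-1}}\,Q(z).$$

*Proof.* The first claim holds on each eigenvector. The second follows from $\mu+\mu^{-1}-2=\mu(1-1/\mu)^2\ge\mu/4$ for $\mu>2$. The third is Cauchy–Schwarz. $\square$

### B.2 Proof of Theorem 4.2 and its consequences

**Reduction to a maximum.** This step applies to every choice of $(f,r,\gamma)$. By Lemmas 3.1 and B.1(i),
$$\Sigma_{\mathcal S}\succeq\tfrac T4\,\Sigma_H.\tag5$$
Condition on $H$, so that $\mathcal S$ is fixed. The least-squares error $\xi=\hat\theta-\theta^\star$ is centered and satisfies $\mathbb E\,e^{y^\top\xi}\le\exp(\frac12y^\top\Sigma_{\mathcal S}^{-1}y)$. By (5), the vector $\zeta=\frac{\sqrt T}2\Sigma_H^{1/2}\xi$ satisfies $\mathbb E\,e^{y^\top\zeta}\le e^{\|y\|^2/2}$ for all $y$. In particular, $\mathbb E(u^\top\zeta)^2\le1$ for unit vectors $u$.

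Fix $x$, let $a^\star$ be an optimal action there, and put $y_a=\Sigma_H^{-1/2}\phi(x,a)$. Since $\hat\pi$ is greedy for $\hat\theta$, its regret $R_x$ at $x$ is at most $(\phi(x,\hat\pi(x))-\phi(x,a^\star))^\top\xi$. The term $\phi(x,a^\star)^\top\xi$ has mean zero, so
$$\mathbb E[R_x\mid H]\le\frac2{\sqrt T}\,\mathbb E\big[\max_ay_a^\top\zeta\mid H\big].\tag6$$

*Proof of Theorem 4.2.* Write $\ell=\ell_x(\Sigma^x)$, so that $\|y_a\|_{D^{-1}}^2\le\ell$ for every $a$. Lemma B.2 with $\kappa=\Lambda$ gives
$$\|Py_a\|^2\le2\ell,\qquad|y_a^\top\zeta-(Py_a)^\top\zeta|\le\sqrt\ell\,Q(\zeta).\tag7$$
Conditionally on $H$, the mean of $\max_a(Py_a)^\top\zeta$ is at most $\sqrt{2\ell}\sqrt{2\ln A}$, by the subgaussian maximal inequality. It is also at most $\sqrt{2\ell}\,\mathbb E\|\zeta\|\le\sqrt{2\ell d}$. So it is at most $2\sqrt{\Lambda\ell}$. By Jensen's inequality and Lemma B.2, the mean of $Q(\zeta)$ is at most $2\sqrt\Lambda$. Substituting in (6),
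$$\mathbb E[R_x\mid H]\le8\sqrt{\Lambda\,\ell_x(\Sigma^x)/T}.\tag8$$
Since $\ell_x\le4d$, this gives the bound $16\sqrt{d\Lambda/T}$.

Next fix $E\subseteq\mathcal X$ with $p(E)>0$. Applying (2) to $p(\cdot\mid E)$ gives an $\Omega\in\mathcal K$ with $\mathbb E_x[\mathbf 1_E(x)\,\ell_x(\Omega)]\le2p(E)\,\mathcal C_E$. By Cauchy–Schwarz and Lemma 4.1,
$$\mathbb E\Big[\mathbf 1_E(x)\sqrt{\ell_x(\Sigma^x)}\Big]\le\sqrt{\Big(1+\frac d{\Lambda N}\Big)\,2p(E)\,\mathcal C_E}.\tag9$$
Combining (8) and (9),
$$\mathbb E[R_x\mid x\in E]\le8\sqrt2\,\sqrt{\frac{\mathcal C_E(\Lambda+d/N)}{p(E)\,T}}.$$
This is the subpopulation guarantee. Taking $E=\mathcal X$ completes the proof. $\square$

**Ridge regression.** Lemma B.1 applies to the shifted set $\mathcal K+(\lambda/T)I$. Inequality (5) and the subgaussian bound on the noise part of $\xi$ hold with $V=\lambda I+\Sigma_{\mathcal S}$ in place of $\Sigma_{\mathcal S}$. The only new term is the bias, which satisfies
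$$|\lambda\,\phi(x,a)^\top V^{-1}\theta^\star|\le\sqrt\lambda\,\|\theta^\star\|\,\|\phi(x,a)\|_{V^{-1}}.$$
Lemma B.1(ii) gives $\mu_k\le\Lambda+2$, so $\ell_x(V)\le4(\Lambda+2)\ell_x(\Sigma^x)/T$. The bias therefore adds at most $O(\sqrt\lambda\|\theta^\star\|)$ times the right side of (8).

*Proof of Corollary 4.3.* Take $k$ disjoint parts $H_1,\dots,H_k$ of the history, each of size $\lfloor M/k\rfloor$, and note that $\lfloor M/k\rfloor+1\ge N/k$. Run Lines 1–2 on each part with budget $\lfloor T/k\rfloor$. Fit least squares to the pooled data. The pooled matrix dominates $\frac T{8k}\Sigma_{H_i}$ for every $i$.

Let $Z_i=\mathbb E_x\sqrt{\ell_x(\Sigma^x)}$, computed from $H_i$. The $Z_i$ are independent. By Markov's inequality, with probability at least $1-\delta/2$ some $i$ has $Z_i\le2\,\mathbb EZ_i$. Condition on such a history, and repeat the argument above with $\Sigma_{H_i}$.

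We use two standard facts about variables $X_m$ of subgaussian norm $O(1)$. Neither requires independence.

- The subgaussian norm of $\max_{m\le A}|X_m|$ is $O(\sqrt{\ln A})$.
- For $c_m\ge0$, the subgaussian norm of $(\sum_mc_mX_m^2)^{1/2}$ is $O((\sum_mc_m)^{1/2})$. This is the triangle inequality for the subexponential norm.

By (7), $\max_a|y_a^\top\zeta|$ therefore has subgaussian norm $O(\sqrt{\Lambda\,\ell_x(\Sigma^x)})$. Since $R_x\le2\max_a|\phi(x,a)^\top\xi|$, averaging over $x$ shows that $R(\hat\pi)$ has subgaussian norm $O(Z_i\sqrt{k\Lambda/T})$. Hence $R(\hat\pi)=O(kZ_i\sqrt{\Lambda/T})$ with conditional probability at least $1-\delta/2$. Finally, bound $\mathbb EZ_i$ by (2) and (9), with $N/k$ in place of $N$. $\square$

### B.3 The other two upper bounds

*Proof of Theorem 3.2(a).* Run Lines 1–2 with $f_x=\ell_x$, $r=1$ and $\gamma=1/(4d)$. By Schur complements, Line 1 is again a determinant maximization problem.

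Lemma B.1(ii) and (2) give $\mu_k+\mu_k^{-1}\le3$, so $\Sigma^x\preceq3\Sigma_H$. With (5), this gives $T\,\mathbb E\,\Gamma(\mathcal S)\le12m$, where $m=\mathbb E\,\ell_x(\Sigma^x)$.

Choose $\Omega\in\mathcal K$ with $m_0=\mathbb E_x\,\ell_x(\Omega)\le2\,\mathcal C_{\mathcal B}$. Cauchy–Schwarz and Lemma B.1(iii) give $m^2\le m_0(m+4d^2/N)$. Therefore $m\le m_0+2d\sqrt{m_0/N}$. $\square$

For Theorem 5.3(a), we use a consequence of Jensen's inequality: the mean of a convex function of a centered Gaussian vector is nondecreasing in its covariance. In particular, $\min_{\Omega\in\mathcal K}\mathbb E_xW_x(\Omega)\le\sqrt2\,\mathcal G_{\mathcal B}$. We also need the following fact, which we prove for completeness.

**Lemma B.3.** *On positive definite matrices, either $W_x\equiv0$, or $W_x>0$ and $W_x^{-2}$ is concave.*

*Proof.* The first case occurs exactly when all features of $x$ coincide. Otherwise $W_x>0$ everywhere.

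Let $\Sigma=(1-t)\Sigma_0+t\Sigma_1$ and $D_i=\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$. The function $h(z)=\max_a\phi(x,a)^\top\Sigma^{-1/2}z$ is convex, and $W_x(\Sigma_i)=\mathbb E\,h(D_i^{-1/2}g)$. Since $u^{-1/2}\ge(3-u)/2$ for $u>0$, and $(1-t)D_0+tD_1=I$, the symmetric matrix
$$S=(1-t)D_0^{-1/2}+tD_1^{-1/2}$$
satisfies $S\succeq I$. Hence $S^2\succeq I$, and
$$W_x(\Sigma)=\mathbb E\,h(g)\le\mathbb E\,h(Sg)\le(1-t)W_x(\Sigma_0)+tW_x(\Sigma_1).$$
So $W_x^{-2}$ has convex superlevel sets. It is also positive and homogeneous of degree one, and is therefore concave. $\square$

*Proof of Theorem 5.3(a).* The algorithm corresponds to $f_x=W_x^2$, $r=1/2$ and $\gamma=1/\sqrt d$.

Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) states that if $\mathbb E\,e^{y^\top\zeta}\le e^{\|y\|^2/2}$ for all $y$, then $\mathbb E\max_ay_a^\top\zeta=O(\mathbb E\max_ay_a^\top g)$. So (6) gives
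$$\sqrt T\,\mathbb E\,R(\hat\pi)=O\big(\mathbb E\,W_x(\Sigma_H)\big).$$

We next compare $W_x(\Sigma_H)$ with $W=W_x(\Sigma^x)$. Subtracting a fixed feature does not change a width. So fix an action $a_0$ and put
$$z_a=\Sigma_H^{-1/2}(\phi(x,a)-\phi(x,a_0)),\qquad\rho=\max_a\|z_a\|_{D^{-1}}.$$
By (2), $\rho\le4\sqrt d$. Keeping only $a_0$ and the action attaining $\rho$ shows that $W\ge\rho/\sqrt{2\pi}$. Thus $\rho^2\le4\sqrt{2\pi d}\,W$.

By Lemma B.1(ii), Lemma B.2 applies with $\kappa=W/\sqrt d$. Using $P\preceq2D^{-1}$ for the first term below,
$$W_x(\Sigma_H)\le\mathbb E_g\max_az_a^\top Pg+\rho\,\mathbb E_gQ(g)\le\sqrt2\,W+2\rho\sqrt\kappa\le8W.$$

It remains to bound $m=\mathbb E\,W_x(\Sigma^x)$. Choose $\Omega\in\mathcal K$ with $m_0=\mathbb E_xW_x(\Omega)\le\sqrt2\,\mathcal G_{\mathcal B}$. Hölder's inequality and Lemma B.1(iii) give
$$m^3\le m_0^2\ \mathbb E\,\frac{W_x(\Sigma^x)^3}{W_x(\Omega)^2}\le m_0^2\Big(m+\frac{d^{3/2}}N\Big).$$
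If $m>m_0$, then $(m-m_0)^3\le m(m^2-m_0^2)\le m_0^2d^{3/2}/N$. So in all cases $m\le m_0+\sqrt d\,(m_0^2/N)^{1/3}$. $\square$

### B.4 Lower bounds

We begin with an application of Assouad's method.

**Lemma B.4.** *Consider $n$ disjoint blocks of $b$ coordinates and $\mathcal N(0,1)$ noise. Suppose that every feature either vanishes on all blocks, or is supported on one block and has entries of magnitude at most $1/\sqrt b$. Suppose that each block $i$ has a context with feature set $\{\pm s/\sqrt b\}^b$, and let $R_i$ be the regret at that context.*

*Let $\theta^\star$ have independent uniform entries $\pm\Delta$ on the blocks and zeros elsewhere, where $\Delta^2=nb/(8T)$. Then for every algorithm making $T$ queries and every fixed set $U$ of at least $n/2$ blocks,*
$$\frac1{|U|}\sum_{i\in U}\mathbb E\,R_i\ge sb\sqrt{\frac n{32T}}.$$

*Proof.* The regret $R_i$ equals $2s\Delta/\sqrt b$ times the number of coordinates in block $i$ where the chosen action has the wrong sign.

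Let $T_i$ count the queries supported on block $i$. Flipping one coordinate of $\theta^\star$ in that block changes the mean of each such query by at most $2\Delta/\sqrt b$, and changes no other query. By the chain rule, the KL divergence between the two transcript laws is at most $(2\Delta^2/b)\,\mathbb E[T_i\mid\theta^\star]$.

Pair each sign vector with its flip. Pinsker's and Jensen's inequalities show that the sign at this coordinate is wrong with probability at least
$$\tfrac12\Big(1-\sqrt{\Delta^2\,\mathbb E\,T_i/b}\Big).$$
The average of $\mathbb E\,T_i$ over $U$ is at most $2T/n$. By Jensen's inequality again, the average error probability is at least $1/4$. The average regret is therefore at least $s\Delta\sqrt b/2$, as claimed. $\square$

**Averaging over the hidden set.** In both constructions below, $p=p_J$ for a uniformly random set $J$ of $j$ blocks, drawn independently of $\theta^\star$. Let $U$ be the set of blocks whose target contexts do not appear in $H$, and write $p(i)$ for the mass of target $i$.

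Given $H$, the set $J$ is uniform among the $j$-sets that contain the observed blocks. It is also conditionally independent of $\theta^\star$ and of the algorithm's transcript. So for any nonnegative losses $Y_i$ determined by $\theta^\star$ and the transcript,
$$\mathbb E\sum_ip(i)Y_i\ \ge\ \mathbb E\Big[p(U)\cdot\frac1{|U|}\sum_{i\in U}\mathbb E[Y_i\mid H]\Big].\tag{10}$$
A lower bound on this average holds for at least one pair $(J,\theta^\star)$.

*Proof of Theorem 5.2.* The uniform design on the distinct probe features of $J$ has matrix $I/(jb)$ on the blocks of $J$. Mixing in a vanishing amount of a nonsingular design gives $\mathcal C_{\mathcal B}\le s^2jb\le C$.

We have $\Lambda/2\le b\le2\Lambda$ and $d/2\le nb\le d$. Under the prior of Lemma B.4, mean rewards have magnitude at most $\Delta\sqrt b\le\sqrt{db/(8T)}\le1$.

If $j=n$, then $p$ is uniform on all targets, and Lemma B.4 applies directly to the set of all blocks. Otherwise $j=2N<n$. The history reveals fewer than $j/2$ blocks, so $|U|\ge n/2$ and $p(U)\ge1/2$. We then apply Lemma B.4 conditionally on $H$ and use (10). In both cases,
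$$T\,(\mathbb E\,R(\hat\pi))^2\ge\frac{s^2b^2n}{128}=\frac1{128}\min\Big\{b^2n,\ \frac{Cbn}j\Big\}.$$
Finally, $b^2n\ge d\Lambda/4$, and
$$\frac{bn}j\ge\max\Big\{\frac\Lambda2,\frac d{4N}\Big\}\ge\frac{\Lambda+d/N}8.\qquad\square$$

*Proof of Theorems 3.2(b) and 5.3(b).* Put $u=\sqrt{CN}$ for the first theorem and $u=(GN)^{2/3}$ for the second. In each case the hypotheses say that $1\le u\le\min\{N,d\}$. Let $j=\max\{1,\lfloor u/2\rfloor\}$, so that $u/4\le j\le\min\{u,d/2\}$.

The contexts are $0,1,\dots,d$, and the noise is $\mathcal N(0,1)$. Context $i\ge1$ is a target with features $\pm e_i$. Both actions of context $0$ have feature $e_1/\sqrt{12N}$. For a $j$-set $J\subseteq\{1,\dots,d\}$, let $p_J$ give mass $1/(2N)$ to each $i\in J$ and the remaining mass to context $0$.

Consider the design that spreads weight $3/4$ evenly over $J$ and puts a further $1/4$ on context $1$. Mixing in a vanishing amount of a nonsingular design, and using $W_0\equiv0$, we get
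$$\mathcal C_{\mathcal B}\le\frac j{2N}\cdot\frac{4j}3+\frac4{12N}\le\frac{j^2}N,\qquad\mathcal G_{\mathcal B}\le\frac j{2N}\sqrt{\frac{4j}3}\le\frac{j^{3/2}}N.$$
These are at most $C$ and $G$ in the respective cases.

Always $|U|\ge d/2$. Each element of $J$ is absent from $H$ with probability $(1-\frac1{2N})^M\ge\frac12$. So $\mathbb E\,p(U)\ge j/(4N)\ge u/(16N)$.

For Theorem 3.2(b), $\Sigma_{\mathcal S}$ is diagonal with trace at most $T$. By the inequality of arithmetic and harmonic means, $\ell_i(\Sigma_{\mathcal S})=1/[\Sigma_{\mathcal S}]_{ii}$ has average at least $|U|/T\ge d/(2T)$ over $U$. Then (10) gives
$$T\,\mathbb E\,\Gamma(\mathcal S)\ge\frac{ud}{32N}=\frac d{32}\sqrt{\frac CN}.$$

For Theorem 5.3(b), apply Lemma B.4 conditionally on $H$, with $b=s=1$ and $n=d$. Mean rewards have magnitude at most $\Delta\le1$, and (10) gives
$$\sqrt T\,\mathbb E\,R(\hat\pi)\ge\frac u{16N}\sqrt{\frac d{32}}=\frac{\sqrt d}{16\sqrt{32}}\Big(\frac{G^2}N\Big)^{1/3}.\qquad\square$$
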